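# The number of knots in cubic spline estimation of nonlinear principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goia and Salinelli estimate the nonlinear principal components of a random variable by an empirical Rayleigh–Ritz method. They prove consistency when the number $k$ of knots is at most a small power of the sample size $n$. We find the exact range of $k$ for the estimator used in their simulations, namely cubic splines with knots at sample quantiles. We assume that the density is positive and Lipschitz on a compact interval and that $k\to\infty$. The estimated variances are consistent if and only if $k=o(n)$. They are bounded in probability if and only if $k\le 3n/4+O(n/\log n)$. The standardized transformations are consistent if and only if $n-k\to\infty$. Under this last condition each variance is asymptotically multiplied by one and the same factor, which does not depend on the density and whose order we determine.

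*MSC:* Primary 62G05; secondary 62G20; 60F05; 41A15

*Keywords:* Chernoff–Poincaré inequality; Homogenization; Nonlinear principal components; Rayleigh–Ritz method; Spacings

## 1. Introduction

The nonlinear principal components (NLPCs) of a random variable $X$, introduced by Salinelli [15], are the successive uncorrelated transformations $u(X)$ of largest variance under the constraint $\mathbb E[u'(X)^2]=1$. They solve a weighted Neumann problem, and the variance of the first one is the best constant in the Chernoff–Poincaré inequality. They also describe the long-run behaviour of reversible diffusions [2].

Goia and Salinelli [8] estimate the NLPCs by maximizing the empirical Rayleigh quotient over splines with $k$ cells. For transformations of smoothness $\beta$, equispaced knots and degree at least $\beta$, their Theorem 4.1 gives consistency when $k\le n^{(1-\delta)/(2\beta+5)}$. Their simulations use cubic splines with knots at sample quantiles. These show a positive bias in the variances, and suggest to the authors that $k$ should increase slowly.

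Later work concerns other estimators. A regularized kernel estimator of the Poincaré constant is studied in [13], and minimax rates for eigenvalues and eigenfunctions of weighted Laplacians on closed manifolds are obtained in [7] and [1]. For an unregularized spline method, the usual argument shows that the empirical and theoretical Gram matrices are close. This works when $k\log n/n\to0$ (see [3,10]). We know of no result on the estimator of [8] when $k$ is comparable with $n$, where that argument is not available.

Here we determine how large $k$ can be, for cubic splines with quantile knots and a positive Lipschitz density on a compact interval. When $k\to\infty$ the behaviour is as follows.

| Number of cells | Estimated variances | Standardized transformations |
|---|---|---|
| $k=o(n)$ | consistent | consistent |
| $k\sim\gamma n$, $0<\gamma<3/4$ | too large by a bounded factor | consistent |
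| $k\sim\gamma n$, $3/4<\gamma<1$ | of order $\log n$ | consistent |
| $k\sim n$, $n-k\to\infty$ | of order $n^2(n-k)^{-2}\log(n-k)$ | consistent |
| $n-k$ constant | the first is unbounded | the first is inconsistent |

Thus almost every observation can be a knot, and the estimated variances can diverge almost as fast as $n^2$, while the shape of each transformation is still recovered.

We regard the empirical problem as a random medium. This point of view is borrowed from one-dimensional random conductance models, whose spectrum is governed by the sum of the resistances [6,11]. We also use two standard ideas of homogenization, the convergence of quadratic forms [12] and the comparison with problems on blocks [4]. Distribution-free corrections are familiar for statistics based on spacings [14]. The specific difficulty here is that the smoothness conditions couple the cells, so that the resistance is not a sum of given independent terms. Its local contributions also lose their first moment when $k/n$ exceeds $3/4$.

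The paper has three parts. Sections 2 and 3 define the estimator and state the results. Section 4 explains the value $3/4$ and gives two applications. Section 5 contains the proofs.

## 2. Notation and definitions

We make the following assumption on $X$.

(H1) $X$ takes values in $[a,b]$, where its density $f$ is positive and Lipschitz.

For $u\in H^1(a,b)$ put $\mathcal F[u]=\operatorname{Var}u(X)$ and $\mathcal Q[u]=\mathbb E[u'(X)^2]$. The eigenvalues $\lambda_1>\lambda_2>\cdots$ of $\mathcal F$ with respect to $\mathcal Q$ on centered functions are simple, and are the variances of the NLPCs ([8], Theorem 2.2). We denote by $\phi_j$ the $j$th transformation, *standardized* to have mean zero and variance one. Being a nonconstant solution of a Sturm–Liouville equation, it is not constant on any interval. We write $\|u\|_0^2=\mathbb E[u(X)^2]$.

To simplify the indices we take $n+1$ independent observations, ordered as $X_0<\dots<X_n$.

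(H2) The splines are cubic and of class $C^2$ on $[X_0,X_n]$, with knots $t_l=X_{\lfloor ln/k\rfloor}$, $0\le l\le k$, where $k\le n-2$.

The bound on $k$ is the one in Definition 4.1 of [8]. Let $\mathcal S$ be this spline space. Its elements are extended to $[a,b]$ by constants. For $u\in\mathcal S$, let $\mathcal F_n[u]$ be the empirical variance of the $u(X_i)$, and let $\mathcal Q_n[u]$ be the empirical mean of the $u'(X_i)^2$.

If $\mathcal Q_n[u]=0$, then $u'$ vanishes on a cell containing three observations, and then successively on all the other cells. The following definition therefore makes sense.

**Definition 2.1.** *The estimates $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ are the eigenvalues of $\mathcal F_n$ with respect to $\mathcal Q_n$ on the empirically centered elements of $\mathcal S$. When $\hat\lambda_j>0$, we denote by $\hat\phi_j$ corresponding eigenfunctions, orthonormal for $\mathcal F_n$.*

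The estimate of [8], which is normalized by $\mathcal Q_n=1$, is $\hat\lambda_j^{1/2}\hat\phi_j$.

**Definition 2.2.** *The inflation factor $\kappa_{n,k}$ is $\pi^2$ times a median of $\hat\lambda_1$ under the uniform distribution on $[0,1]$.*

Recall that $\lambda_1=1/\pi^2$ for this distribution.

## 3. Asymptotic behaviour of the spline estimates

In all the statements $k=k(n)$ and $n\to\infty$. The symbol $\asymp$ means that the ratio of two sequences is eventually bounded away from zero and infinity.

**Theorem 3.1.** *Assume* (H1), (H2), *$k\to\infty$ and $n-k\to\infty$. Then:*

(a) *for each fixed $j$, in probability,*
$$\frac{\hat\lambda_j}{\kappa_{n,k}}\to\lambda_j,\qquad \min_\pm\|\hat\phi_j\pm\phi_j\|_\infty\to0;$$

(b) *$\kappa_{n,k}\to1$ if $k/n\to0$. In general $\kappa_{n,k}\ge(1-o(1))\big(1+\frac{k}{27n}\big)$, and*
$$\kappa_{n,k}\asymp 1+\frac{n\,(4k-3n)_+}{(n-k)^2}\,\log(n-k). \tag{1}$$

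The condition $n-k\to\infty$ cannot be removed, whatever the density.

**Theorem 3.2.** *Assume* (H1), (H2) *and that $n-k$ is constant. There is $c>0$ such that, for all large $n$, with probability at least $c$,*
$$\hat\lambda_1\ge cn^2\qquad\text{and}\qquad\min_\pm\|\hat\phi_1\pm\phi_1\|_0\ge c .$$

Every subsequence has a further subsequence along which $n-k$ is constant or tends to infinity. The two theorems therefore give the following.

**Corollary 3.1.** *Assume* (H1), (H2) *and $k\to\infty$. Then:*

(i) *every $\hat\lambda_j$ is consistent if and only if $k/n\to0$;*

(ii) *every $\hat\lambda_j$ is bounded in probability if and only if $(k-3n/4)_+=O(n/\log n)$;*

(iii) *every $\hat\phi_j$ is consistent up to sign, in $\|\cdot\|_\infty$ or in $\|\cdot\|_0$, if and only if $n-k\to\infty$.*

*When one of these conditions fails, the corresponding property fails for $j=1$.*

**Remark 3.1.** The placement of the knots matters. The largest spacing is of order $\log n/n$. With $k\ge Cn/\log n$ equispaced knots and $C$ large, it contains three whole cells with probability tending to one. Some quadratic B-spline then vanishes on the sample while its primitive is not constant there, and the empirical quotient is infinite.

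**Remark 3.2.** We do not treat other degrees, and we do not give rates of convergence in Theorem 3.1(a).

## 4. An example and some applications

**Example 4.1.** Suppose that four consecutive observations are knots, with spacings $h_1,h_2,h_3$. The quadratic B-spline $B$ on these knots is nonzero at only two observations, where its values are at most $h_1/h_2$ and $h_3/h_2$. Its integral is at least $h_2/3$. Hence
$$\frac{(\int B)^2}{\sum_iB(X_i)^2}\ge\frac{h_2^4}{9(h_1^2+h_3^2)} .$$
So between two close pairs of observations, a cubic spline can make a step that $\mathcal Q_n$ hardly sees. For independent exponential spacings the right-hand side has infinite mean, with a logarithmic divergence. Under (H2), four consecutive observations are knots somewhere exactly when $k>3n/4$. Lemma 5.3 will show that no configuration causes a divergence for smaller $k$.

*Correction of the bias.* The factor $\kappa_{n,k}$ can be computed by simulating uniform samples. Under the assumptions of Theorem 3.1, $\hat\lambda_j/\kappa_{n,k}$ is consistent, and the ratios $\hat\lambda_j/\hat\lambda_1$ need no correction.

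*Goodness of fit.* The uniformity test of [8], Section 6.1, rejects when $\hat\lambda_1$ is below a quantile of its distribution under the uniform law on $[-1,1]$. If $k\to\infty$ and $n-k\to\infty$, this quantile divided by $\kappa_{n,k}$ tends to $4/\pi^2$. In this whole range the test is thus consistent against every density satisfying (H1) on $[-1,1]$ with $\lambda_1<4/\pi^2$.

## 5. Technical results and proofs

We write "w.h.p." for "with probability tending to one". Let $\mathcal V=\{u':u\in\mathcal S\}$ be the space of quadratic splines of class $C^1$, and put $\|v\|_n^2=n^{-1}\sum_iv(X_i)^2$.

The $l$th *cell* is $[t_{l-1},t_l]$, of length $h_l$. For $v\in\mathcal V$ put $y_l=v(t_l)$ and $s_l=v'(t_l)$. We use the following elementary properties (see [5]).

(P1) We have $s_{l-1}+s_l=2(y_l-y_{l-1})/h_l$. On cell $l$, $v$ is the sum of its chord and of the *bump* $(s_{l-1}-s_l)(x-t_{l-1})(t_l-x)/(2h_l)$. The integral of the bump is $h_l^2(s_{l-1}-s_l)/12$.

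(P2) If a point divides a cell into parts of length at least $g$, and $|v|\le Y$ at this point and at both ends, then $|v'|\le6Y/g$ on the cell.

(P3) The B-splines $B_0,\dots,B_{k+1}$ form a nonnegative basis of $\mathcal V$ with sum one, and $B_l$ is supported in cells $l-1,l,l+1$. For $2\le l\le k-1$,
$$\int B_l=\frac{h_{l-1}+h_l+h_{l+1}}3,\qquad B_l(t_{l-1})=\frac{h_{l-1}}{h_{l-1}+h_l},\qquad B_l(t_l)=\frac{h_{l+1}}{h_l+h_{l+1}},$$
and the coefficient of $B_l$ in $v$ is $y_{l-1}+h_ls_{l-1}/2=y_l-h_ls_l/2$.

### 5.1. Reduction to the convergence of the forms

Given numbers $\kappa_n>0$ and a sequence of samples, consider two conditions.

(C1) Along any subsequence, if $u_n\in\mathcal S$ and both $\kappa_n\mathcal Q_n[u_n]$ and $\min|u_n|$ are bounded, then a further subsequence converges uniformly. For any such subsequence the limit $u$ is in $H^1$, and $\mathcal Q[u]\le\liminf\kappa_n\mathcal Q_n[u_n]$.

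(C2) Every $u\in H^1$ is the uniform limit of some $u_n\in\mathcal S$ with $\kappa_n\mathcal Q_n[u_n]\to\mathcal Q[u]$.

**Lemma 5.1.** *If the empirical measures converge weakly to the law of $X$ and* (C1), (C2) *hold, then $\hat\lambda_j/\kappa_n\to\lambda_j$ and $\min_\pm\|\hat\phi_j\pm\phi_j\|_\infty\to0$ for every $j$.*

**Proof.** Empirical means and covariances pass to the limit under uniform convergence. Approximate $\phi_1,\dots,\phi_j$ by (C2). Applying (C1) to sums and differences of the approximations shows that their Gram matrix for $\kappa_n\mathcal Q_n$ converges to that of $\phi_1,\dots,\phi_j$ for $\mathcal Q$. The max–min principle gives $\liminf\hat\lambda_j/\kappa_n\ge\lambda_j$.

Hence $\kappa_n\mathcal Q_n[\hat\phi_j]=\kappa_n/\hat\lambda_j$ has upper limit at most $1/\lambda_j$. By (C1), every subsequence has a further one along which $\hat\phi_1,\dots,\hat\phi_j$ converge uniformly. The limits $\psi_i$ are centered and orthonormal, and
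$$\mathcal Q[\psi_i]\le\liminf\kappa_n/\hat\lambda_i\le\limsup\kappa_n/\hat\lambda_i\le1/\lambda_i .$$
Since the eigenvalues are simple, induction on $i$ gives $\psi_i=\pm\phi_i$, and equality holds throughout. □

We say that (C1) and (C2) hold *in probability* if every subsequence has a further one along which they hold almost surely. We shall deduce them from countably many statements that hold in probability. A diagonal extraction makes all of these almost sure, and we do this without further mention.

### 5.2. The case $k=o(n)$

**Lemma 5.2.** *If $k\to\infty$ and $k/n\to0$, then* (C1) *and* (C2) *hold in probability with $\kappa_n=1$.*

**Proof.** Let cell $l$ contain $m_l$ spacings and have probability $\pi_l$. Given the knots, its $m_l-1$ interior observations, taken in random order, are independent with density $f/\pi_l$. After the cell is mapped onto $[0,1]$, this density lies between two positive constants.

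Choose a basis of the quadratic polynomials that is orthonormal for this density. Let $\mu_l$ be the least eigenvalue of its empirical Gram matrix at the interior observations. By Chebyshev's inequality, $\mu_l\to1$ in conditional probability, uniformly in $l$ and in the knots.

The conditional moments $\mathbb E\mu_l^{-2}$ are bounded for large $n$. Indeed, the Gram matrix of three points has least eigenvalue at least $cV^2$, where $V$ is their Vandermonde determinant, and $\mathbb E|V|^{-1/5}\le C$ by Hölder's inequality. By the arithmetic–geometric mean inequality, the average of $V^2$ over twenty independent triples has a bounded moment of order $-2$. Divide the observations into groups of sixty, discarding the remainder. Superadditivity of the least eigenvalue and Jensen's inequality give the claim.

For $\Lambda_l=n\pi_l/((m_l-1)\mu_l)$ we have
$$\int_{t_{l-1}}^{t_l}v^2f\le\frac{\Lambda_l}n\sum_{t_{l-1}<X_i<t_l}v(X_i)^2 .$$
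The beta variable $\pi_l$ has mean $m_l/(n+2)$ and relative variance at most $1/m_l$. Therefore $\mathbb E\sum_l\pi_l|\Lambda_l-1|\to0$. By Cauchy–Schwarz, uniformly over unions $J$ of consecutive cells,
$$\Big(\int_J|v|\Big)^2\le\Big(\int_J\frac1f+o_P(1)\Big)\frac1n\sum_{X_i\in\operatorname{int}J}v(X_i)^2 .$$

Since $\max h_l\to0$, this gives the compactness in (C1). It also bounds $\sum_J(\Delta_Ju)^2/\int_Jf^{-1}$ by $\liminf\mathcal Q_n[u_n]$ for every finite partition of $[a,b]$, where $\Delta_Ju$ is the increment of $u$ on $J$. Refining the partition proves (C1).

For $u\in C^1$, the splines $\sum_lu'(t_l)B_l$, with $t_{k+1}=t_k$, converge uniformly to $u'$. This proves (C2) for such $u$, and the general case follows by density. □

### 5.3. Local estimates

From now on $k\ge\gamma n$ for a fixed $\gamma>0$, and constants may depend on $\gamma$. In this subsection and the next, the sample is replaced by points $0=x_0<\dots<x_n$ with independent standard exponential spacings. A uniform sample is the image of these points under a random affine map of slope $(1+o_P(1))/n$.

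Call a cell *simple* if it consists of one spacing, and *wide* otherwise. If $k\le n/2$, all cells are wide. If $k>n/2$, the wide cells have two spacings, and their indices are $\lceil pk/(n-k)\rceil$, $1\le p\le n-k$.

A *unit* is a wide cell together with the possibly empty string of simple cells just before it. The units $I_1,\dots,I_N$ cover $[x_0,x_n]$, and each has between $L-1$ and $L+1$ spacings, where
$$N=\min(k,n-k),\qquad L=n/N .$$

A unit is *long* if it has at least three simple cells. No unit is long if $k\le3n/4$, and all are long if $k\ge4n/5$. In between, every unit has three or four cells. It follows that there are
$$N^*=\min\big(N,(4k-3n)_+\big)$$
long units, and that any $M$ consecutive units include at most $MN^*/N+1$ long ones.

For a set $A$ of consecutive units, let $I_A$ be their union, and let $A^+$ be $A$ enlarged by two units on each side where possible. Put $\|v\|_A^2=\sum_{x_i\in I_A}v(x_i)^2$. We omit the subscript when $A$ contains all the units. Let $\rho_p\le\rho_p'$ be the least numbers such that, for all $u\in\mathcal S$,
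$$(\operatorname{osc}_{I_p}u)^2\le\rho_p\|u'\|^2_{\{p\}^+},\qquad(\operatorname{osc}_{I_p}u)^2\le\rho'_p\|u'\|^2_{\{p\}} .$$
They depend only on the spacings in $\{p\}^+$ and in $\{p\}$, respectively. By Cauchy–Schwarz,
$$(\operatorname{osc}_{I_A}u)^2\le6\Big(\sum_{p\in A}\rho_p\Big)\|u'\|_{A^+}^2. \tag{2}$$
We call the units with $3\le p\le N-2$ *regular*.

**Lemma 5.3.** *The variables $\rho'_p/L^3$ are bounded in probability, uniformly in $p$, $n$ and $k$. For a regular unit and $r\ge1$,*
$$\mathbb P(\rho_p>L^3r)\le Cr^{-5/4}+Cr^{-1}\mathbf 1\{I_p\text{ is long}\}. \tag{3}$$

**Proof.** *Slopes on a wide cell.* For a family of at most $CL$ spacings $g$, let $\Gamma=(\sum g^{-2})^{1/2}$. Then
$$\mathbb P(\Gamma>r)\le\sum\mathbb E\min(1,(rg)^{-2})\le CL/r. \tag{4}$$

Fix $2\le p\le N-1$, and let $h$ be the length of the wide cell of $I_p$. Define $\Gamma_0$ from the spacings of this cell, and $\Gamma_+$ from those of $I_{p+1}$. Define $\Gamma_-$ from the spacings of the previous wide cell and of the simple cells of $I_p$. These three families are disjoint.

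The slope of $v$ at the left end of the wide cell can be bounded in three ways. We can apply (P2) on the cell itself, or apply it on either neighbouring wide cell and propagate the slope by (P1). By Cauchy–Schwarz, the slope is in absolute value at most
$$C\min(\Gamma_0,\ \Gamma_-,\ \Gamma_++1/h)\,\|v\|_{\{p-1,p,p+1\}} .$$
A wide cell has at least two spacings, so $\mathbb P(h<1/r)\le r^{-2}$. The minimum therefore exceeds $2r$ with probability at most
$$\mathbb P(\Gamma_->r)\big[\mathbb P(\Gamma_0>r)\,\mathbb P(\Gamma_+>r)+\mathbb P(h<1/r)\big]\le C(L/r)^3 .$$
The right end is treated in the same way. Thus $|v'|\le\Sigma_p\|v\|_{\{p-1,p,p+1\}}$ on the wide cell, where $\Sigma_p^2/L^2$ has a bounded moment of order $7/5$.

*Summation by parts.* Number the simple cells of $I_p$ from $1$ to $m$, and their knots from $0$ to $m$. Put
$$\sigma_l=(-1)^ls_l,\qquad W_l=\frac16\sum_{i=1}^l(-1)^{i-1}h_i^2,\qquad W^*=\max_l|W_l| .$$
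Up to a bounded term, $W_l$ is a sum of independent centered variables. By the Doob and Marcinkiewicz–Zygmund inequalities, every moment of $W^*/\sqrt L$ is bounded.

Let a bar denote the average of the terms of indices $l-1$ and $l$. By (P1), $|\sigma_l-\sigma_{l-1}|=2|y_l-y_{l-1}|/h_l$, and the bump on cell $l$ has integral $(W_l-W_{l-1})\bar\sigma_l$.

The integral of the bumps from $t_0$ to any $x\le t_m$ is therefore $\sum_l(Z_l-Z_{l-1})\bar\sigma_l$. Here $Z$ is the sequence $W$ stopped at a value between two consecutive terms, so $|Z_l|\le W^*$. For every $\theta$, this integral equals
$$(Z_m-\theta)\sigma_m+\theta\sigma_0-\sum_{l=1}^m(\bar Z_l-\theta)(\sigma_l-\sigma_{l-1}). \tag{5}$$
The chords contribute at most $2(\sum h_l^2)^{1/2}\|v\|_{\{p\}}$ to the integral of $v$. The wide cell contributes at most $h\|v\|_{\{p\}}+h^2\sup|v'|$, the supremum being over that cell.

First take $\theta=0$, and bound the slopes on the wide cell by (P2). With $\Gamma$ formed from all the spacings of $I_p$, we get
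$$\rho_p'\le C\Big[\sum h_l^2+h^2+(W^*+h^2)^2\,\Gamma^2\Big].$$
This holds for every $p$, and with (4) it proves the first assertion.

Now let $I_p$ be regular, and let $h_{(1)}<h_{(2)}<\cdots$ be the ordered lengths of its simple cells. Choose $\theta$ so that the term of the shortest cell vanishes in (5). Then
$$\rho_p\le C\Big[\sum h_l^2+h^2+(W^*+h^2)^2\Big(\Sigma_{p-1}^2+\Sigma_p^2+\sum_{i\ge3}h_{(i)}^{-2}\Big)\Big]+C\Big(\frac{W^*}{h_{(2)}}\Big)^2, \tag{6}$$
where the last term is absent if $m\le1$.

*Tails.* We have $\mathbb P(h_{(i)}<\varepsilon)\le(em\varepsilon/i)^i$. For $i\ge3$, the norm of order $7/5$ of $h_{(i)}^{-2}$ is therefore at most $CL^2/i^2$. By Hölder's inequality, the square bracket in (6), divided by $L^3$, has a bounded moment of order $5/4$. If $m=2$, then $W^*\le h_{(2)}^2$, and the last term has the same property. This proves (3) for units that are not long.

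For $m\ge3$, let $W^*_{ij}$ be $W^*$ computed with $h_i=h_j=0$. It is independent of $h_i,h_j$ and has second moment at most $CL$. Moreover $W^*\le W_{ij}^*+1$ when $h_i,h_j\le1$. Hence
$$\mathbb P\Big(\frac{W^*}{h_{(2)}}>\sqrt{L^3r}\Big)\le\mathbb P\big(W^*>\sqrt{L^3r}\big)+\sum_{i<j}\frac{\mathbb E(W_{ij}^*+1)^2}{L^3r}\le\frac Cr .\qquad\square$$

The next lemma extends Example 4.1 and shows that the last term of (3) is of the right order.

**Lemma 5.4.** *Consider a string of $m\ge3$ consecutive simple cells, and let $r\ge1$. With probability at least $c/r$, some nonzero combination $v$ of the B-splines whose three cells lie in the string satisfies $(\int v)^2\ge m^3r\|v\|^2$.*

**Proof.** Number the cells from $1$ to $m$. There are at least $cm^2$ pairs $i<j$ such that $j-i$ is even and at least $m/2$. For such a pair put
$$v=\sum_{l=i+1}^{j-1}(-1)^{l-i-1}h_lB_l,\qquad S_{ij}=\sum_{l=i+1}^{j-1}(-1)^{l-i-1}h_l^2 .$$
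By (P3), $v$ vanishes at every observation except $t_i$ and $t_{j-1}$, and
$$\|v\|^2\le h_i^2+h_j^2,\qquad3\int v=S_{ij}+h_ih_{i+1}+h_{j-1}h_j\ge S_{ij}.$$

There is $c_0>0$ such that $\mathbb P(S_{ij}\ge\sqrt m)\ge c_0$ for all these pairs and all $m$. Indeed, each of these probabilities is positive, and the central limit theorem applies as $m\to\infty$.

Let $\varepsilon=c_1/(m\sqrt r)$, where $c_1=\min(c_0/2,1/5)$. Consider the event that $h_i,h_j\le\varepsilon$, that all the other cells of the string are longer than $\varepsilon$, and that $S_{ij}\ge\sqrt m$. Its probability is at least $(\varepsilon/2)^2(c_0-m\varepsilon)\ge c/(m^2r)$. On it,
$$\Big(\int v\Big)^2\Big/\|v\|^2\ge m/(18\varepsilon^2)\ge m^3r .$$
These events are disjoint for different pairs, and the lemma follows by summation. □

### 5.4. A law of large numbers

Assume now that $N\to\infty$. Let $\mathcal V_A$ be the span of the B-splines whose three cells lie in $I_A$. Define the two resistances
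$$R_A^-=\sup_{v\in\mathcal V_A}\frac{(\int v)^2}{\|v\|^2}\ \le\ R_A^+=\sup_{v\in\mathcal V}\frac{(\int_{I_A}v)^2}{\|v\|_{A^+}^2},$$
with $0/0=0$. The spaces $\mathcal V_A$ of disjoint sets are orthogonal for $\|\cdot\|$, so $R^-$ is superadditive.

Put $M=\lfloor N^{1/3}\rfloor$ and $M'=\lfloor N^{1/6}\rfloor$. A *block* $E$ is a set of $M$ consecutive regular units. Its *core* $E^\circ$ is obtained by removing $M'$ units at each end.

**Lemma 5.5.** *W.h.p., for every block $E$ and every $w\in\mathcal V$ orthogonal to $\mathcal V_E$,*
$$\|w\|_{E^\circ}^2\le C\|w\|^2_{E^+}/M' .$$

**Proof.** The *zone* of a wide cell is its union with the two adjacent cells. Call the wide cell *good* if all the spacings in its zone lie in $[1,2]$. This has probability at least $c$, and the zones of every fourth wide cell are disjoint. By Hoeffding's inequality and a union bound, w.h.p. any $M'$ consecutive units contain at least $cM'$ good cells with disjoint zones.

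Take good cells $l$ and $l'$ among the first and the last $M'$ units of $E$, respectively. Write $w=\sum\beta_iB_i$, and put $z=\sum_{l<i<l'}\beta_iB_i\in\mathcal V_E$.

On $K=[t_{l-1},t_{l'}]$, the difference $w-z$ involves only the coefficients of indices $l-1,l,l',l'+1$. It therefore vanishes on $K$ outside the two zones. By (P2) and (P3), these coefficients are at most $C$ times the largest value of $|w|$ at the observations of the two good cells. Orthogonality now gives
$$\|w\|^2_{E^\circ}\le\sum_{x_i\in K}w(x_i)^2=\sum_{x_i\in K}w(x_i)(w-z)(x_i)\le C\sum_{x_i\text{ in the two zones}}w(x_i)^2 .$$
Average this over $cM'$ pairs with disjoint zones. □

Put
$$\Omega=L^3(N+N^*\log N).$$
For an interval $J\subset[0,1]$, let $A(J)=\{p:p/N\in J\}$.

**Proposition 5.1.** *There are numbers $\kappa_n$ with $n\kappa_n\asymp\Omega$ and $\kappa_n\ge(1-o(1))(1+k/(27n))$ such that, for every fixed interval $J$ of positive length,*
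$$\frac{R^\pm_{A(J)}}{n\kappa_n}\to|J|\ \text{ in probability},\qquad\sum_{p\in A(J)}\rho_p\le C|J|\,n\kappa_n\ \text{ w.h.p.} \tag{7}$$
*The constant $C$ does not depend on $J$.*

**Proof.** *Step 1: truncation.* The four units that are not regular have $\rho_p=O_P(L^3)=o_P(\Omega)$. For the others put $\bar\rho_p=\min(\rho_p,\tau)$, where $\tau=\Omega/\sqrt{\log N}$. By (3),
$$\sum_p\mathbb P(\rho_p>\tau)\le CN\big(N/\sqrt{\log N}\big)^{-5/4}+C/\sqrt{\log N}\to0 .$$

Also by (3), $\mathbb E\bar\rho_p$ is at most $CL^3\log N$ for long units and at most $CL^3$ for the others. Let $A$ consist of at least $M'$ consecutive regular units. The long units are evenly spread, and $\rho_p,\rho_q$ are independent when $|p-q|>4$. Hence
$$\mathbb E\sum_A\bar\rho_p\le C|A|\frac\Omega N,\qquad\operatorname{Var}\sum_A\bar\rho_p\le C\tau|A|\frac\Omega N. \tag{8}$$
In particular $\sum_{A(J)}\rho_p\le C|J|\Omega$ w.h.p.

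*Step 2: reduction to blocks.* Let $A=A(J)$. Fix a residue modulo $M$, and consider the blocks $E\subset A$ whose first index has this residue. They cover all but $O(M)$ units of $A$.

For $v\in\mathcal V$, let $v_E$ be its orthogonal projection on $\mathcal V_E$, and let $w_E=v-v_E$. Then $\sum_E\|v_E\|^2\le\|v\|_A^2$ and $\|w_E\|_{E^+}\le\|v\|_{E^+}$.

Call $p\in A$ *inner* if $\{p\}^+$ lies in the core of one of these blocks, and *outer* otherwise. On each unit of $E$, bound the integral of $w_E$ by $\rho_p^{1/2}\|w_E\|_{\{p\}^+}$. On the uncovered units, bound the integral of $v$ in the same way. Lemma 5.5 and Cauchy–Schwarz give, w.h.p.,
$$\sqrt{R_A^+}\le\Big(\sum_ER_E^-\Big)^{1/2}+C\Big(\sum_{p\text{ outer}}\rho_p+\frac1{M'}\sum_{p\in A}\rho_p\Big)^{1/2}.$$
By Step 1, the quantity in the last parentheses is $o_P(\Omega)$. By (2), $R_A^+=O_P(\Omega)$. Together with superadditivity, this yields
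$$R_A^\pm=\sum_ER_E^-+o_P(\Omega).$$

*Step 3: concentration.* Put $\bar R_E=\min(R_E^-,6\sum_E\bar\rho_p)$. By (2) and Step 1, w.h.p. $\bar R_E=R^-_E$ for every block. Nonadjacent blocks give independent variables, so (8) implies
$$\operatorname{Var}\sum_E\bar R_E\le3\sum_E\mathbb E\bar R_E^2\le C\Omega^2\frac MN+C\tau\Omega=o(\Omega^2).$$
Consequently
$$R_A^\pm=\sum_E\mathbb E\bar R_E+o_P(\Omega). \tag{9}$$

This holds for every deterministic sequence of residues. Apply it to the residues that maximize and minimize the sum on the right. It follows that this sum may be replaced in (9) by its average over the $M$ residues.

*Step 4: the pattern of the knots.* The arrangement of knots in unit $p$ is determined by $\lfloor p\beta\rfloor-\lfloor(p-1)\beta\rfloor$, where $\beta=n/k$ if $k\le n/2$ and $\beta=-k/N$ otherwise. For the block starting at $p+3$, we can therefore write $\mathbb E\bar R_E=G(p\beta)$.

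Here $G$ is a right-continuous step function of period one, whose jumps lie among the points $-i\beta$, $0\le i\le M+4$. We set $G=0$ on any arc that corresponds to no block. By (8), $0\le G\le CM\Omega/N$.

We now use Hecke's telescoping argument [9]. Let $\bar G$ be the mean of $G$, and let $\langle x\rangle$ be the fractional part of $x$. Matching the jumps gives
$$G(x)=\bar G+\sum_{i=1}^{M+4}c_i\big(\langle x+i\beta\rangle-\langle x\rangle\big),\qquad|c_i|\le\sup G .$$
So the sum of $G(p\beta)-\bar G$ over any range of consecutive $p$ is $O(M^2\sup G)$.

The average in Step 3 is thus $|J|N\bar G/M+O(M^2\Omega/N)$. Setting $n\kappa_n=N\bar G/M$, we obtain
$$R^\pm_{A(J)}=|J|\,n\kappa_n+o_P(\Omega),\qquad n\kappa_n\le C\Omega. \tag{10}$$

*Step 5: lower bounds.* Let $R=\sup_{v\in\mathcal V}(\int v)^2/\|v\|^2$, which is $R^+_{A(J)}$ for $J=[0,1]$.

The $\lfloor k/3\rfloor$ B-splines $B_2,B_5,\dots$ have nonoverlapping supports. For each of them, let $n_B$ be the number of spacings in the support, and put $D_B=\int B-\sum_iB(x_i)$. The length of the support is $3\int B$. It has variance $n_B$, and it is independent of the ratios of the spacings, which determine the values $B(x_i)$. Hence $\mathbb ED_B^2\ge n_B/9$.

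Take $v=1+\sum_BD_BB/n_B$. Since $\|B\|^2\le n_B$, and the $D_B^2$ are independent with bounded variances,
$$R\ge2\int v-\|v\|^2\ge2x_n-(n+1)+\sum_B\frac{D_B^2}{n_B}\ge n+\frac k{27}-o_P(n). \tag{11}$$

Next, a long unit has at least $L/2$ simple cells. By Lemma 5.4 and superadditivity, $8R/L^3$ stochastically dominates a sum of $N^*$ independent nonnegative variables with tail $c/r$ for $r\ge1$. When truncated at $N^*$, each has mean at least $c\log N^*$ and second moment at most $CN^*$. If $N^*\to\infty$, Chebyshev's inequality gives
$$R\ge cL^3N^*\log N^*\quad\text{w.h.p.} \tag{12}$$

It follows that $R\ge c\Omega$ w.h.p. If $N^*=N$, use (12). Otherwise $L$ is bounded; use (11) when $N^*\le\sqrt N$, and both (11) and (12) when $N^*>\sqrt N$.

By (10), $n\kappa_n\asymp\Omega$, and (7) follows from (10) and Step 1. Finally $R/(n\kappa_n)\to1$ in probability, so (11) gives the stated lower bound on $\kappa_n$. □

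### 5.5. From the uniform distribution to a general density

Let $H$ be the quantile function of $X$, so that $X_i=H(U_i)$ for an ordered uniform sample $(U_i)$. By (H1), $\alpha=H'$ is positive and Lipschitz. Splines on the $X$-sample now carry a tilde, and the other symbols refer to the $U$-sample.

Let $T$ be the piecewise affine interpolant of $H$ at the knots. The step function $T'$ converges uniformly to $\alpha$. Its jump at $t_l$ is at most $C(h_l+h_{l+1})$ in absolute value, so its total variation is bounded.

**Lemma 5.6.** *Let $k\ge\gamma n$ and $\varepsilon_n=Cn^{-1/2}\log n$, with $C$ large enough. W.h.p., for every quadratic spline $v$ there is a quadratic spline $\tilde v$, and for every $\tilde v$ there is a $v$, such that*
$$\sup|\tilde v\circ T-T'v|+\max_i|\tilde v(X_i)-\alpha(U_i)v(U_i)|\le\varepsilon_n\|v\|_n. \tag{13}$$

**Proof.** W.h.p. $\max h_l\le C\log n/n$. We also have $Y:=\max_i|v(U_i)|\le\sqrt n\,\|v\|_n$. It therefore suffices to obtain errors of order $Y\max h_l$.

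The function $w=(T'v)\circ T^{-1}$ is quadratic on each cell. Its piecewise derivative $v'\circ T^{-1}$ is continuous, and its jumps are $O(Y\max h_l)$. Let $d$ be a step function with the same jumps, equal to $d_l$ on cell $l$, and set $d_0=d_1$ and $d_{k+1}=d_k$. Then
$$\tilde v=w-d+\sum_ld_l\tilde B_l$$
is a spline of class $C^1$. By (P3), $|\tilde v-w|$ is at most the largest jump. This bounds the first term of (13), and also the second at the knots.

If $U_i$ is interior to cell $l$, the distances from $T^{-1}(X_i)$ to the ends of the cell are those from $U_i$ multiplied by $1+O(h_l)$. Between these two points the chord of $v$ changes by $O(h_lY)$. The bump, which is at most $2Y$ in absolute value at $U_i$, changes by a factor $1+O(h_l)$. This completes the proof of (13).

For the converse, apply the same construction to $H^{-1}$. The error is then bounded in terms of $\|\tilde v\|_n$, and the resulting estimate shows that this norm is comparable with $\|v\|_n$. □

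For the primitives $u$ and $\tilde u$ of such a pair, (13) gives, uniformly in $x$ and $x'$,
$$\tilde u(T(x'))-\tilde u(T(x))=\int_x^{x'}T'^2\,du+O(\varepsilon_n\|v\|_n). \tag{14}$$

### 5.6. Proofs of the theorems

**Proof of Theorem 3.1.** By passing to subsequences, it suffices to consider the cases $k/n\to0$ and $k\ge\gamma n$. In the first, Lemma 5.2 gives (C1) and (C2) with $\kappa_n=1$. In the second we verify them with the $\kappa_n$ of Proposition 5.1.

On the $U$-sample consider the forms
$$\mathcal E_n[u]=\frac{\kappa_n}n\sum_i\alpha(U_i)^2u'(U_i)^2,\qquad\mathcal E[u]=\int_0^1\alpha^2u'^2 .$$
For an interval $J$ with rational ends, let $J_n$ and $J_n^+$ be the unions of the units in $A(J)$ and in $A(J)^+$. Their ends converge to those of $J$. After rescaling, (2) and (7) give three facts.

1. For all $u$, $(\operatorname{osc}_{J_n}u)^2\le C|J|\,\mathcal E_n[u]$.
2. For all $u$, $(\Delta_{J_n}u)^2\le(|J|+o(1))\,\kappa_nn^{-1}\sum_{U_i\in J_n^+}u'(U_i)^2$.
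3. Some $v_J\in\mathcal V_{A(J)}$ satisfies $\int v_J=1$ and $\kappa_n\|v_J\|_n^2\to1/|J|$.

The first fact gives compactness. If $u_n\to u$ uniformly, the second gives
$$\sum_J\big(\min_J\alpha^2\big)\frac{(\Delta_Ju)^2}{|J|}\le\liminf\mathcal E_n[u_n]$$
for finitely many disjoint closed intervals $J$. Since $u$ is continuous, this extends to partitions. Refining them shows that $u\in H^1$ and $\mathcal E[u]\le\liminf\mathcal E_n[u_n]$ whenever the right-hand side is finite.

Conversely, given $u\in H^1$, take a fine partition and let $u_n$ be the primitive of $\sum_J(\Delta_Ju)v_J$ starting from $u(0)$. By the third fact,
$$\limsup\mathcal E_n[u_n]\le\sum_J\big(\sup_J\alpha^2\big)\int_Ju'^2 .$$
By the first, $\limsup\|u_n-u\|_\infty$ tends to zero with the mesh. After a diagonal choice, $\mathcal E_n$ and $\mathcal E$ therefore satisfy the analogues of (C1) and (C2).

We transfer these properties by Lemma 5.6. Consider a corresponding pair $u_n,\tilde u_n$ for which $\mathcal E_n[u_n]$ or $\kappa_n\mathcal Q_n[\tilde u_n]$ is bounded. By (13),
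$$\kappa_n\mathcal Q_n[\tilde u_n]=(1+o(1))\,\mathcal E_n[u_n].$$
The error in (14) tends to zero, because $\kappa_n$ is bounded below.

Suppose that $u_n\to u$ uniformly. Since $T'^2$ has bounded variation, integration by parts shows that $\int^xT'^2\,d(u_n-u)\to0$ uniformly in $x$. Hence, up to additive constants, $\tilde u_n$ converges uniformly to the function $\tilde u$ defined by $\tilde u'\circ H=\alpha u'$. This function satisfies $\mathcal Q[\tilde u]=\mathcal E[u]$, and $u\mapsto\tilde u$ is a bijection between the two $H^1$ spaces modulo constants. The two directions of Lemma 5.6 now give (C1) and (C2).

In both cases Lemma 5.1 proves (a), with a sequence $\kappa_n$ that does not depend on $f$. Applying this to the uniform density gives $\kappa_{n,k}/\kappa_n\to1$.

It remains to identify the order of $\Omega/n=L^2(1+N^*\log N/N)$ when $k\ge\gamma n$. For $k\le3n/4$ it is of order one. For $k>3n/4$ we have $N=n-k$ and $N^*/N\asymp(4k-3n)/n$, and $L\le5$ unless $N^*=N$. This gives (1) and completes (b). □

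**Proof of Theorem 3.2.** Now $N=n-k\ge2$ is fixed and $L=n/N$. The constants below may depend on $N$ and $f$, but not on the parameter $r\ge1$.

Apply Lemma 5.4 to the middle third of the simple cells of the first unit. Apply the first assertion of Lemma 5.3 to the second unit. These involve disjoint sets of exponential spacings. After rescaling, the following two properties therefore hold together on the $U$-sample, with probability at least $c/r-o(1)$.

1. Some nonzero $v$, supported in that middle third, satisfies $(\int v)^2\ge crn^2\|v\|_n^2$.
2. Every spline $u$ satisfies $\operatorname{osc}_{I_2}u\le Cn\|u'\|_n$.

Let $\tilde v$ correspond to $v$ by Lemma 5.6, and let $\tilde u$ be its empirically centered primitive. There are at least $cn$ knots on each side of the support of $v$. So we can choose one on each side at which $|\tilde u\circ T|\le C\mathcal F_n[\tilde u]^{1/2}$. Integrating between these knots, (13) gives
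$$\int v=\int T'^{-2}\,d(\tilde u\circ T)+O(\varepsilon_n\|v\|_n).$$
Sum by parts and use Cauchy–Schwarz. Since $\sum h_l^2\le C/n$ w.h.p., we obtain
$$\Big|\int v\Big|\le C\mathcal F_n[\tilde u]^{1/2}+C\varepsilon_n\|v\|_n .$$
As $\mathcal Q_n[\tilde u]\le C\|v\|_n^2$, the first property gives $\hat\lambda_1\ge crn^2$.

Next apply the converse direction of Lemma 5.6 to $\hat\phi_1'$. By (14), the bounded variation of $T'^2$ and the second property,
$$\operatorname{osc}_{H(I_2)}\hat\phi_1\le Cn\,\mathcal Q_n[\hat\phi_1]^{1/2}=Cn\,\hat\lambda_1^{-1/2}\le Cr^{-1/2}.$$
The interval $H(I_2)$ converges to $[H(1/N),H(2/N)]$, on which $\phi_1$ is at positive distance from the constants in $L^2(f\,dx)$. Fixing $r$ large enough bounds $\min_\pm\|\hat\phi_1\pm\phi_1\|_0$ away from zero on the event considered. □

## References

[1] Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. Preprint, 2025. arXiv:2511.22694.

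[2] X. Chen, L. P. Hansen and J. Scheinkman. Nonlinear principal components and long-run implications of multivariate diffusions. *Ann. Statist.* **37** (2009) 4279–4312.

[3] A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** (2013) 819–834.

[4] G. Dal Maso and L. Modica. Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.* **368** (1986) 28–42.

[5] C. de Boor. *A Practical Guide to Splines*. Springer, New York, 2001.

[6] A. Faggionato. Spectral analysis of 1D nearest-neighbor random walks and applications to subdiffusive trap and barrier models. *Electron. J. Probab.* **17** (2012).

[7] N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. Preprint, 2025. arXiv:2506.00171.

[8] A. Goia and E. Salinelli. Optimal nonlinear transformations of random variables. *Ann. Inst. H. Poincaré Probab. Statist.* **46** (2010) 653–676.

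[9] E. Hecke. Über analytische Funktionen und die Verteilung von Zahlen mod. eins. *Abh. Math. Sem. Univ. Hamburg* **1** (1922) 54–76.

[10] J. Z. Huang. Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** (2003) 1600–1635.

[11] K. Kawazu and H. Kesten. On birth and death processes in symmetric random environment. *J. Stat. Phys.* **37** (1984) 561–576.

[12] U. Mosco. Composite media and asymptotic Dirichlet forms. *J. Funct. Anal.* **123** (1994) 368–421.

[13] L. Pillaud-Vivien, F. Bach, T. Lelièvre, A. Rudi and G. Stoltz. Statistical estimation of the Poincaré constant and application to sampling multimodal distributions. In *Proceedings of AISTATS*, 2020. arXiv:1910.14564.

[14] R. Pyke. Spacings. *J. Roy. Statist. Soc. Ser. B* **27** (1965) 395–449.

[15] E. Salinelli. Nonlinear principal components I. Absolutely continuous random variables with positive bounded densities. *Ann. Statist.* **26** (1998) 596–616.
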